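# Relative-error normal approximation for least squares estimators of analytic linear quantile functions, with application to variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redivo, Viroli and Farcomeni showed that the least squares estimator of the flattened generalised logistic distribution (*fgld*) is asymptotically normal. We strengthen this to an approximation of the joint density of the estimator. A saddlepoint formula has relative error $O(1/n)$ up to a constant multiple of $\sqrt n/\log n$ standard deviations, uniformly over the *fgld* family. The result extends to linear quantile functions whose basis satisfies an analyticity condition allowing logarithmic growth, and whose density has bounded variation. For every *fgld* with unbounded support, we locate the point on this scale at which the Gaussian tail exponent fails. We also bound the relative error of the two-sample test with estimated covariance. This justifies screening exponentially many independent variables, provided that the irrelevant ones follow the model.

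**Keywords** Quantile functions · Order statistics · Saddlepoint approximation · Large deviations · Variable selection

## 1 Introduction

A quantile function that is linear in its parameters can describe many distributional shapes while remaining easy to fit (Gilchrist 2000). Examples include the flattened generalised logistic distribution, or *fgld* (Chakrabarty and Sharma 2021), and the metalog family (Keelin 2016).

Redivo et al. (2023) fit such models by regressing the ordered sample on its expectation. Their main result, Theorem 1, states that the estimator is asymptotically normal for the *fgld*. They derive a two-sample test from it and select variables by applying the Benjamini–Hochberg procedure to the resulting p-values. With many variables the relevant p-values are very small, so the normal approximation is needed with small *relative* error far into the tails. Convergence in distribution does not provide this.

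The estimator is a vector of L-statistics with unbounded weights. Central limit theorems for such statistics were given by Shorack (1972) and Mason and Shorack (1992). Helmers and Hušková (1984, 1986) obtained a scalar Berry–Esseen bound of order $n^{-1/2}$ for weights of logarithmic growth. For related estimators of quantile mixtures, Gaussian approximations appear in Peng et al. (2023) and Alvarez and Orestes (2026). All these results concern absolute errors.

The closest results on relative errors known to us are those of Vandemaele and Veraverbeke (1982) and Bentkus and Zitikis (1990). They treat scalar statistics with bounded, smooth weights, up to $o(n^{1/6})$ standard deviations. Gribkova (2017) considers trimmed statistics. Helmers (1980) gives Edgeworth expansions for smooth bounded weights, and Easton and Ronchetti (1986) propose saddlepoint approximations based on a truncated cumulant series. Large and moderate deviation principles, which are accurate on the logarithmic scale, are studied by Boistard (2007) and Gao and Zhao (2011).

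Here we approximate the joint density of the untrimmed estimator with relative error $O(1/n)$, up to $c\sqrt n/\log n$ standard deviations. The result holds under the analyticity and bounded variation conditions of Sect. 2, and uniformly over all *fgld* parameters. For the *fgld* we also determine the tail exponent of every linear contrast on this scale.

Linearising the estimator would not reach this range. For an *fgld* with an exponential right tail, the influence function grows like $\log^2(1-u)$. One observation then moves the linear term by $x$ standard deviations with probability $\exp\{-O(x^{1/2}n^{1/4})\}$, which exceeds the Gaussian tail once $x\gg n^{1/6}$. We work instead with the joint Laplace transform of the order statistics, and show that it has no zeros in a complex polydisc whose radius does not depend on $n$.

Section 2 sets out the model and the asymptotic results. Section 3 treats testing and variable selection, and Sect. 4 discusses limitations. Proofs are collected in the Appendix.

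## 2 Linear quantile distributions

Let $h=(h_1,\dots,h_p)^\top$ be a vector of linearly independent real functions on $(0,1)$, and put
$$Q(u;\theta)=\theta^\top h(u),\qquad q(u;\theta)=Q'(u;\theta).$$
We use two assumptions.

**(A)** For some $\delta\in(0,\pi/4)$, the functions $y\mapsto h(e^y)$ and $y\mapsto h(1-e^y)$, $y<\log(3/4)$, extend holomorphically, with bounded derivatives, to the sector
$$S=\{y\in\mathbb C:\ |\arg(\log(3/4)-y)|<\delta\}.$$

**(B)** $|\theta|\le L$, and $Q(\cdot;\theta)$ is the quantile function of a density $f$ whose total variation on $\mathbb R$ is at most $L$.

Assumption (A) holds for linear combinations of $u^j$, $u^j\log u$ and $u^j\log(1-u)$, $j=0,1,\dots$. It therefore covers polynomial and metalog bases. It implies that $h$ is real analytic and that $|h(u)|\le C(1+|\log u(1-u)|)$. Assumption (B) implies $f\le L$ and $q\ge 1/L$.

Unless otherwise stated, the positive constants $c,C,n_0$ and those implied by $O(\cdot)$ depend only on $h$ and $L$. We always take $n\ge n_0$.

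### 2.1 Least squares estimation

Write the ordered sample as $X_{(i)}=Q(U_{(i)};\theta)$, where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics. Let $B$ be the matrix with rows $b_i^\top$, where $b_i=E[h(U_{(i)})]$. The estimator of Redivo et al. (2023) is
$$\hat\theta=(B^\top B)^{-1}T,\qquad T=\sum_{i=1}^n b_iX_{(i)}.$$
It is unbiased, with covariance $\Gamma_n(\theta)=(B^\top B)^{-1}B^\top\Sigma B(B^\top B)^{-1}$, where $\Sigma$ is the covariance matrix of the ordered sample. The entries of $\Gamma_n$ are quadratic forms in $\theta$, so they are defined on all of $\mathbb R^p$.

Put $\bar\imath=\min(i,n+1-i)$ and $\ell_i=1+\log(n/\bar\imath)$. The variable $-\log U_{(i)}$ is distributed as $\sum_{j=i}^nE_j/j$, with independent standard exponentials $E_j$. Hence (A) gives $E|h(U_{(i)})|^2\le C\ell_i^2$. Together with an integral comparison, this yields
$$|b_i|\le C\ell_i,\qquad \sum_{i=1}^n\ell_i^r(n/\bar\imath)^{1/2}\le C_rn\quad(r\ge0).\tag{1}$$
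By uniform integrability, $b_i-h(i/n)\to0$ uniformly for $i/n$ in compact subsets of $(0,1)$. With (1), it follows that
$$B^\top B/n\to G=\int_0^1hh^\top du,\tag{2}$$
and $G$ is positive definite.

### 2.2 The flattened generalised logistic case

The *fgld* has quantile function
$$Q(u;\theta)=\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u),\tag{3}$$
where $\theta_1,\theta_2,\theta_3\ge0$ are not all zero. Its basis satisfies (A).

The standardised statistics below are invariant under changes of location and scale, so we may take $\theta_0=0$ and $\theta_1+\theta_2+\theta_3=1$. Then $q$ is convex and $q\ge1$. Thus $f$ is unimodal and bounded by one, and (B) holds with $L=2$. Consequently, *for the fgld the constants in Theorems 1 and 3 and their corollaries are absolute*, including on the boundary of the parameter set.

By (2), the rescaled weights $n(B^\top B)^{-1}b_i$ of the *fgld* are of order $\log n$ at $i=1$ and $i=n$. The limit theorem for bounded weights invoked by Redivo et al. (2023) therefore does not apply directly. Their conclusion is correct, and it follows from Corollary 1 below.

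### 2.3 Asymptotic results

For $z\in\mathbb C^n$ define
$$M(z)=E\exp\Big\{\sum_{i=1}^nz_iQ(U_{(i)};\theta)\Big\}.$$
The absence of zeros of such transforms is a known route to normal limits (Bryc 1993). Our main task is to establish it for order statistics. The first two lemmas do not require $Q$ to be monotone.

**Lemma 1** *Assume (A) and $|\theta|\le L$. There is $\varepsilon=\varepsilon(h,L)>0$ such that $M$ is holomorphic and has no zeros on $\{\max_i|z_i|<\varepsilon\}$. On this polydisc $\Lambda=\log M$ satisfies*
$$|\partial\Lambda/\partial z_i|\le C(n/\bar\imath)^{1/2}.$$

The next lemma shows that the cumulants of $T$ are of order $n$, with no logarithmic factors, even after exponential tilting.

**Lemma 2** *Under the same assumptions, let $\max_i|z_i|\le\varepsilon/2$, and let $a\in\mathbb C^n$ satisfy $|a_i|\le\ell_i$. For each integer $r\ge1$,*
$$\Big|\frac{d^r}{d\zeta^r}\Lambda(z+\zeta a)\Big|_{\zeta=0}\le C_r\sum_{i:\,a_i\ne0}\ell_i^r(n/\bar\imath)^{1/2}\le C_r'n.$$

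By (1), we can fix $c_0>0$ such that $|s|\le2c_0/\log n$ implies $\max_i|s^\top b_i|\le\varepsilon/2$.

**Lemma 3** *Assume (A) and (B). For $s,t\in\mathbb R^p$ with $|s|\le c_0/\log n$,*
$$\frac{|E\,e^{(s+\mathrm it)^\top T}|}{E\,e^{s^\top T}}\le\begin{cases}2e^{-cn|t|^2},&|t|\le1,\\ Ce^{-cn}|t|^{-p-1},&|t|>1.\end{cases}\tag{4}$$
*Moreover, the eigenvalues of $\mathrm{Cov}(T)/n$ and of $n\Gamma_n(\theta)$ lie in $[c,C]$.*

We can now state the main result. Let $\varphi$ be the $N_p(0,I)$ density, and put
$$Z_n=\Gamma_n(\theta)^{-1/2}(\hat\theta-\theta),\qquad K_n(s)=\log E\,e^{s^\top Z_n},\qquad \rho_n=\frac{\sqrt n}{\log n}.$$

**Theorem 1** *Assume (A) and (B). Then $Z_n$ has a continuous density $g_n$. For $|x|\le c\rho_n$ the equation $\nabla K_n(s)=x$ has a unique solution $s$, and uniformly in this range*
$$g_n(x)=\frac{\exp\{K_n(s)-s^\top x\}}{(2\pi)^{p/2}\{\det\nabla^2K_n(s)\}^{1/2}}\,\big\{1+O(n^{-1})\big\}.\tag{5}$$
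*In the same range,*
$$\log\frac{g_n(x)}{\varphi(x)}=\pi_n(x)+O\Big(\frac{1+|x|^4}{n}\Big),\tag{6}$$
*where $\pi_n(x)=\frac16E(x^\top Z_n)^3-\frac12E[|Z_n|^2x^\top Z_n]$ is an odd polynomial with coefficients $O(n^{-1/2})$. Finally, for every $r\ge0$,*
$$P(|Z_n|>r)\le2p\exp\{-cr\min(r,\rho_n)\}.\tag{7}$$

In particular, $g_n(x)/\varphi(x)\to1$ whenever $|x|=o(n^{1/6})$. The Gaussian exponent $-|x|^2/2$ remains correct to first order for large $|x|$ up to $c\rho_n$.

**Corollary 1** *Under (A) and (B),*
$$\int|g_n-(1+\pi_n)\varphi|\le C/n.$$
*Hence $|P(Z_n\in A)-\int_A\varphi|$ is at most $Cn^{-1/2}$ for every Borel set $A$, and at most $C/n$ if $A=-A$.*

The order $n^{-1/2}$ cannot be improved over the *fgld* family. The exponential law belongs to it, and the sample mean is then a linear function of $\hat\theta$ with a gamma distribution.

The next theorem identifies where Gaussian behaviour ends.

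**Theorem 2** *Fix an fgld as in (3), a vector $a\in\mathbb R^4\setminus\{0\}$ and $y>0$. Put*
$$(w_0,w_1,w_2,w_3)^\top=G^{-1}a,\qquad\lambda=\max(\theta_2w_2,\ \theta_3w_3,\ 0),\qquad v_n=n\,a^\top\Gamma_n(\theta)a.$$
*Then, as $n\to\infty$,*
$$-\frac1{\rho_n^2}\log P\Big(a^\top(\hat\theta-\theta)>\frac y{\log n}\Big)=o(1)+\begin{cases}\dfrac{y^2}{2v_n},&\lambda y\le v_n,\\[2mm]\dfrac y\lambda-\dfrac{v_n}{2\lambda^2},&\lambda y>v_n.\end{cases}\tag{8}$$
*Consequently, if $\theta_2+\theta_3>0$, expansion (6) fails on $|x|\le C_1\rho_n$ for a sufficiently large constant $C_1=C_1(\theta)$.*

In the second regime of (8), the excess deviation can be produced by the sample minimum or maximum alone. This resembles the single large jump for sums studied by Nagaev (1969), but it occurs on a different scale.

## 3 Application to variable selection

Consider a variable observed in two classes, with independent samples of sizes $n_1,n_2$ and estimators $\hat\theta_1,\hat\theta_2$. Redivo et al. (2023) regard it as relevant when equality of the two parameter vectors is rejected. The covariance matrix in their statistic depends on the unknown parameter. We evaluate it at $\bar\theta=(n_1\hat\theta_1+n_2\hat\theta_2)/(n_1+n_2)$ and use
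$$W=(\hat\theta_1-\hat\theta_2)^\top\{\Gamma_{n_1}(\bar\theta)+\Gamma_{n_2}(\bar\theta)\}^{-1}(\hat\theta_1-\hat\theta_2),$$
with $W=0$ if the matrix is singular. In this section $n=\min(n_1,n_2)$. We set $\nu=2$ if $n_1=n_2$, and $\nu=3$ otherwise.

**Theorem 3** *Assume (A), and suppose that both samples have the same parameter, satisfying (B). Then*
$$\Big|\frac{P(W>x)}{P(\chi^2_p>x)}-1\Big|\le C\,\frac{(1+x)^\nu}{n},\qquad0\le x\le n^{1/\nu}.$$

At a fixed level, the size of the test is thus in error by $O(1/n)$. The relative bound also allows many variables to be tested at once.

**Corollary 2** *Consider $m$ variables that are independent within each class, as in the naïve Bayes model. Assume (A), and suppose that each of the $m_0$ irrelevant variables has a parameter, common to both classes, that satisfies (B). Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha\in(0,1)$ to the $\chi_p^2$ p-values of the statistics $W$. If $\log^\nu(em/\alpha)\le cn$, the false discovery rate equals*
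$$\alpha\,\frac{m_0}{m}\Big\{1+O\Big(\frac{\log^\nu(em/\alpha)}{n}\Big)\Big\}.$$

For fixed $\alpha$, the selection is therefore asymptotically valid when $\log m=o(n^{1/3})$, and when $\log m=o(n^{1/2})$ if the classes are balanced. Liu and Shao (2014) obtained the analogous ranges for $t$-tests.

## 4 Concluding remarks

For the *fgld*, the normal limit of the least squares estimator extends to an expansion of its density that is uniform in the parameter. When the support is unbounded, the range of this expansion has the optimal order $\sqrt n/\log n$.

Assumption (A) excludes bases with power-law growth, and the number of basis functions is fixed. The constants have not been evaluated numerically, and we do not claim that the ranges in Sect. 3 are optimal. Extending Corollary 2 to dependent variables is a natural next step.

## Appendix

### Proof of Lemma 1

For small $\varepsilon$, the growth bound on $h$ gives $Ee^{2\varepsilon|Q(U)|}\le e^{C\varepsilon}$. Thus $M$ is holomorphic wherever $\max_i|\mathrm{Re}\,z_i|<\varepsilon$. In this proof $c$ and $C$ do not depend on $\varepsilon$, which is chosen last. Write $\|\cdot\|$ for the supremum norm on $S$, and put $a=\frac12\sin\delta$.

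*Step 1: an integral operator.* Let $k\ge1$, and let $P$ be holomorphic on $S$ with $\|P\|\le ak$. Take $F$ with $F'=k+P$, and put
$$\Phi(y)=\int_0^\infty e^{F(y-r)}dr.$$
Then $\Phi'=e^F$ and $|\Phi|\le|e^F|/\{k(1-a)\}$. We claim that $\Phi$ has no zeros, and that $\mathcal B_kP=\Phi'/\Phi-k$ satisfies
$$\|\mathcal B_kP\|\le\|P\|.\tag{9}$$
This is a version for sectors of the Briot–Bouquet subordination principle (Miller and Mocanu 2000). We prove it directly.

Fix $y\in S$ and solve $w'(t)=-1/\{k+P(w(t))\}$ with $w(0)=y$. The velocity is bounded and makes an angle of at most $\arcsin a<\delta$ with the negative real axis. The solution therefore stays in a closed cone contained in $S$, and exists for all $t\ge0$. Along it $F(w(t))=F(y)-t$, so $\Phi(w(t))\to0$. Integrating the derivative of $\Phi(w(t))$ gives
$$\frac{\Phi(y)}{\Phi'(y)}=\int_0^\infty\frac{e^{-t}\,dt}{k+P(w(t))}.$$
The image of the disc $\{|\zeta-k|\le\|P\|\}$ under $\zeta\mapsto1/\zeta$ is a closed disc not containing zero. By convexity it contains the last integral, which proves the claim.

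The identity $\Phi(y)/\Phi'(y)=\int_0^\infty\exp(-kr-\int_{y-r}^yP)\,dr$ also shows that $\mathcal B_k$ preserves holomorphic dependence on a parameter.

*Step 2: the lower order statistics.* Put $g(y)=Q(e^y)$ and $\eta=\varepsilon\|g'\|$, and take $\varepsilon$ so small that $\eta\le a/8$. Define $\Phi_0=1$ and
$$\Phi_k(y)=\int_0^\infty e^{y-r+z_kg(y-r)}\Phi_{k-1}(y-r)\,dr.$$
By induction and (9), $\Phi_k$ has no zeros and $\Phi_k'/\Phi_k=k+\tilde P_k$, where
$$\tilde P_0=0,\qquad P_k=\tilde P_{k-1}+z_kg',\qquad\tilde P_k=\mathcal B_kP_k,\qquad\|\tilde P_k\|\le\|P_k\|\le\eta k.$$
In particular, $\Phi_k=e^{y+z_kg}\Phi_{k-1}/(k+\tilde P_k)$.

Given $U_{(k+1)}=u<3/4$, the first $k$ order statistics are those of a uniform sample on $(0,u)$. Hence
$$E\big[e^{\sum_{j\le k}z_jQ(U_{(j)})}\mid U_{(k+1)}=u\big]=k!\,u^{-k}\Phi_k(\log u)=e^{\psi_k(u)},$$
where
$$\psi_k(u)=\sum_{j\le k}\Big\{z_jQ(u)-\log\Big(1+\frac{\tilde P_j(\log u)}j\Big)\Big\}.\tag{10}$$

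We next bound the dependence on $z_i$. For $j\le k\le2j$, regard $P_k$ and $\tilde P_k$ as functions of $P_j$ on the ball $\|P_j\|\le\eta j$. Replace $P_j$ by $P_j+\zeta V$, where $V$ is holomorphic, $\|V\|\le1$ and $|\zeta|<(a-2\eta)j$. By (9), all iterates up to index $2j$ are defined and have norm at most $aj$. Cauchy's estimate bounds their derivatives at $\zeta=0$ by $a/(a-2\eta)\le\sqrt2$.

The ball is convex, so these maps are $\sqrt2$-Lipschitz. Composing them over the blocks $[i,2i],[2i,4i],\dots$ gives
$$\|\partial\tilde P_k/\partial z_i\|\le C(k/i)^{1/2},\qquad k\ge i.\tag{11}$$

*Step 3: joining the two halves.* Put $H_0(u)=\frac12\log\{4u(1-u)\}$. Choose a disc $D=\{|u-\frac12|<3r_0\}$ on which $|H_0''+4|\le\frac12$, and on which $\log u$ and $\log(1-u)$ stay in a compact subset of $S$. Let $J=[\frac12-r_0,\frac12+r_0]$ and $i_0=\lceil n/2\rceil$.

Given $U_{(i_0)}=u$, the two halves of the ordered sample are independent. Apply Step 2 to the lower half and, after reflection, to the upper half. For $u\in J$, the conditional expectation of the exponential defining $M$ is then $e^{\psi(u)}$, with $\psi$ holomorphic on $D$. By (10) and (11),
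$$|\psi|\le C\varepsilon n,\qquad|\partial\psi/\partial z_i|\le C(n/\bar\imath)^{1/2}\qquad\text{on }D.\tag{12}$$

Since $P(U_{(i_0)}\notin J)\le Ce^{-cn}$, Hölder's inequality shows that this event contributes at most $Cn\,e^{-cn+C\varepsilon n}$ in modulus to $M$ and to $\partial M/\partial z_i$. The remaining contributions are
$$\beta_n\int_Je^{nH}du\qquad\text{and}\qquad\beta_n\int_J\frac{\partial\psi}{\partial z_i}\,e^{nH}du.$$
Here $\beta_n\asymp\sqrt n$ is the density of $U_{(i_0)}$ at $\frac12$, and
$$nH(u)=\psi(u)+(i_0-1)\log(2u)+(n-i_0)\log(2-2u).$$

For $n\ge1/\varepsilon$ we have $|H-H_0|\le C\varepsilon$ on $D$. If $\varepsilon$ is small, Cauchy's estimates give $|H''+4|\le1$ for $|u-\frac12|\le2r_0$. Rouché's theorem gives a zero $u_*$ of $H'$ with $|u_*-\frac12|\le C\varepsilon$, and then $|H(u_*)|\le C\varepsilon$.

Move the path of integration from $J$ to $u_*+[-r_0,r_0]$. On the two connecting segments $\mathrm{Re}\,H\le-r_0^2$, because $H_0(\frac12\pm r_0)\le-2r_0^2$. On the new segment,
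$$|H(u_*+x)-H(u_*)+2x^2|\le x^2/2.$$
The integral of $|e^{n\{H(u_*+x)-H(u_*)\}}|$ is therefore at most $Cn^{-1/2}$, while
$$\Big|\int_{-r_0}^{r_0}e^{n\{H(u_*+x)-H(u_*)\}}dx\Big|\ge\int_{-r_0}^{r_0}\big(2e^{-2nx^2}-e^{-3nx^2/2}\big)dx\ge cn^{-1/2}.$$

Now fix $\varepsilon$ so small that the discarded contributions are negligible compared with $|e^{nH(u_*)}|\ge e^{-C\varepsilon n}$. Using (12), we obtain
$$|M|\ge c|e^{nH(u_*)}|>0,\qquad|\partial M/\partial z_i|\le C(n/\bar\imath)^{1/2}|e^{nH(u_*)}|.$$
This proves the lemma. ∎

### Proof of Lemma 2

List the indices in order of nondecreasing $\ell_i$. Let $a^{[i]}(t)$ agree with $a$ at the indices preceding $i$, equal $ta_i$ at $i$, and vanish elsewhere. For small $\zeta$,
$$\Lambda(z+\zeta a)-\Lambda(z)=\sum_i\zeta a_i\int_0^1\frac{\partial\Lambda}{\partial z_i}\big(z+\zeta a^{[i]}(t)\big)\,dt.$$
Every coordinate of $a^{[i]}(t)$ has modulus at most $\ell_i$. By Lemma 1, the $i$th summand is holomorphic on $|\zeta|<\varepsilon/(2\ell_i)$ and bounded there by $C(n/\bar\imath)^{1/2}$. Its $r$th derivative at zero is thus at most $Cr!(2\ell_i/\varepsilon)^r(n/\bar\imath)^{1/2}$ in modulus. Sum over the indices with $a_i\neq0$ and use (1). ∎

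### Proof of Lemma 3

Denote the left side of (4) by $\chi(t)$. Let $P_s$ and $E_s$ refer to the law tilted by $e^{s^\top T}$. Lemma 2 with $r=1$ gives $Ee^{2s^\top T}\le e^{Cn|s|}$ and $Ee^{s^\top T}\ge e^{-Cn|s|}$. For every event $\mathcal A$, therefore,
$$P_s(\mathcal A)\le e^{Cn/\log n}P(\mathcal A)^{1/2}.\tag{13}$$

*An exponential bound.* Let $t\ne0$ and $\omega=t/|t|$. Fix a nonzero smooth function $\phi\ge0$ supported inside the interval $J$ of the proof of Lemma 1. Put $v=\phi\,\omega^\top h$ and $\gamma(u)=u+\mathrm i\eta v(u)$, with $\eta>0$ small enough that $\gamma(J)$ lies in a fixed compact subset of $D$.

For $z_k=(s+\mathrm it)^\top b_k$, define $F_0=1$ and $F_k(u)=\int_0^ue^{z_kQ}F_{k-1}$. These functions extend holomorphically to $D$, and
$$\frac d{du}F_k(\gamma(u))=\gamma'(u)\,e^{z_kQ(\gamma(u))}F_{k-1}(\gamma(u)).$$
Since $\gamma(u)=u$ outside $J$, repeated integration gives
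$$M(z)=n!\,F_n(1)=E\prod_{k=1}^n\gamma'(U_{(k)})\,e^{z_kQ(\gamma(U_{(k)}))}.$$
This is the path independence of iterated integrals (Chen 1977).

We have $|\gamma'|\le e^{C\eta^2}$, $Q\circ\gamma=Q+\mathrm i\eta vq+O(\eta^2)$ and $\sum_k|b_k|\le Cn$. Hence
$$\chi(t)\le e^{Cn\eta^2(1+|t|)}E_s\,e^{-\eta|t|Y},\qquad Y=\sum_k\omega^\top b_k\,(vq)(U_{(k)}),$$
where $|Y|\le Cn$.

The function $vq$ is Lipschitz. On the event $\max_k|U_{(k)}-k/n|\le d$ we thus have, uniformly in $\omega$ and $\theta$,
$$Y/n\ge\int\phi\,(\omega^\top h)^2q\,du-Cd-o(1).$$
The integral is bounded away from zero, because $q\ge1/L$ and linearly independent analytic functions remain independent on every interval. Fix $d$ so small that $Y\ge c_1n$ on this event.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the complementary event has probability at most $2e^{-2nd^2}$. By (13), its $P_s$-probability is at most $e^{-c_2n}$. Therefore
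$$\chi(t)\le e^{Cn\eta^2(1+|t|)}\big(e^{-c_1n\eta|t|}+e^{Cn\eta|t|-c_2n}\big).$$
Taking $\eta$ to be a small constant multiple of $\min(|t|,1/|t|)$ gives
$$\chi(t)\le2e^{-cn\min(|t|^2,1)}.\tag{14}$$

*Decay at infinity.* For real $\sigma,\tau$ with $|\sigma|\le\varepsilon$ and $\tau\ne0$, and for any interval $I$,
$$\Big|\int_Ie^{(\sigma+\mathrm i\tau)x}f(x)\,dx\Big|\le C|\tau|^{-1/2}.\tag{15}$$
This is immediate if $|\tau|\le1$. Otherwise define $R$ by $e^{\varepsilon R}=|\tau|^{1/2}$. Integration by parts and (B) bound the integral over $I\cap[-R,R]$ by $3Le^{\varepsilon R}/|\tau|$. The rest is at most $e^{-\varepsilon R}Ee^{2\varepsilon|Q(U)|}$.

At least $cn$ indices with $k/n\in J$ satisfy $|\omega^\top b_k|\ge c$. For a fixed integer $N$, select $N$ of them, no two adjacent. In the integral against the joint density $n!\prod_kf(x_k)$ of the ordered sample, integrate first over the selected coordinates. Each ranges between its two neighbours, so (15) applies. Bounding the other factors by $e^{\varepsilon|x_k|}f(x_k)$ gives
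$$\chi(t)\le(Cn)^NC^n|t|^{-N/2},\tag{16}$$
with $C$ independent of $N$. Take the geometric mean of (14) and (16), with a small fixed weight $\kappa$ on (16), and then choose $N\ge2(p+1)/\kappa$. This proves (4).

*The covariance.* Lemma 2 gives $\mathrm{Cov}(T)\le CnI$. For $s=0$ we have $\chi(t)\ge1-\frac12\mathrm{Var}(t^\top T)$. By (14), $\chi(t)\le\frac12$ when $|t|$ is a sufficiently large constant multiple of $n^{-1/2}$. Thus $\mathrm{Cov}(T)\ge cnI$. The assertion about $\Gamma_n$ follows from (2). ∎

### Proof of Theorem 1

Given the lemmas, we follow the classical method of tilting and Fourier inversion (Daniels 1954; Chaganty and Sethuraman 1985).

Write $Z_n=A(T-ET)$. Since $A\,\mathrm{Cov}(T)A^\top=I$, Lemma 3 shows that all singular values of $A$ are of order $n^{-1/2}$. By Lemmas 1 and 2 and polarisation, $K_n$ is holomorphic on a complex ball $|z|<c_1\rho_n$, where
$$|\nabla^rK_n(z)|\le C_rn^{1-r/2},\qquad r\ge2.\tag{17}$$
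Also $\nabla K_n(0)=0$ and $\nabla^2K_n(0)=I$, so $\nabla^2K_n=I+O(1/\log n)$ on this ball. In particular, $K_n(s)\le|s|^2$ for real $s$ in the ball. Chernoff's inequality, applied to each coordinate, gives (7).

If $|x|\le c\rho_n$ with $c$ small, the map $s\mapsto x+s-\nabla K_n(s)$ is a contraction of $\{|s|\le2|x|\}$. Its fixed point solves $\nabla K_n(s)=x$ and satisfies $s=x+O(|x|^2/\sqrt n)$. Uniqueness follows from strict convexity.

By (4), the characteristic function of $Z_n$ is integrable, both before and after tilting by $s$. Thus $g_n$ exists and is continuous, and
$$g_n(x)=\frac{e^{K_n(s)-s^\top x}}{(2\pi)^p}\int e^{-\mathrm it^\top x}\,\frac{Ee^{(s+\mathrm it)^\top Z_n}}{Ee^{s^\top Z_n}}\,dt.$$
Again by (4), the region $|t|>\log n$ contributes $O(1/n)$ to the integral. On $|t|\le\log n$, (17) shows that the integrand equals
$$e^{-t^\top\nabla^2K_n(s)t/2}\Big\{1-\frac{\mathrm i}6\nabla^3K_n(s)[t,t,t]+O\Big(\frac{|t|^4+|t|^6}n\Big)\Big\}.$$
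The cubic term integrates to zero, and (5) follows.

Finally, $\nabla^3K_n(0)$ is the tensor of third moments of $Z_n$, and it is $O(n^{-1/2})$. Taylor's formula and (17) give
$$K_n(s)-s^\top x=-\tfrac12|x|^2+\tfrac16E(x^\top Z_n)^3+O(|x|^4/n),$$
$$\log\det\nabla^2K_n(s)=E[|Z_n|^2x^\top Z_n]+O(|x|^2/n).$$
Substitution in (5) yields (6). ∎

### Proof of Corollary 1

On $|x|\le\log n$, (6) gives $g_n=\varphi\{1+\pi_n+O((1+|x|^6)/n)\}$. By (7), the complementary region contributes $O(1/n)$ to the integral. The remaining assertions hold because $\pi_n$ is odd and has coefficients $O(n^{-1/2})$. ∎

### Proof of Theorem 2

Here constants may depend on $\theta$ and $a$. By Lemma 3, it suffices to consider subsequences along which $v_n\to v\in(0,\infty)$. Put
$$N=\rho_n^2,\qquad c_i=n\,a^\top(B^\top B)^{-1}b_i,\qquad Y=\frac1{\log n}\sum_ic_i\big(X_{(i)}-EX_{(i)}\big).$$
The event in (8) is $\{Y>yN\}$, and $\mathrm{Var}\,Y=v_nN$. Let $k=\lfloor n/\log^4n\rfloor$, so that $k\log n=o(N)$. Split $Y=Y'+Y''$, where $Y''$ contains the indices with $\bar\imath\le k$.

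*The central part.* Since $|c_i|\le C\ell_i$, Lemma 2 with $r=2$ gives $\mathrm{Var}\,Y''=o(N)$. Hence $\mathrm{Var}\,Y'=(v+o(1))N$. The coefficients in $Y'$ are $O(\log\log n/\log n)$. Lemma 2 with $r=3$ therefore gives, for every fixed real $\sigma$,
$$\log Ee^{\sigma Y'}=\tfrac12\sigma^2\mathrm{Var}\,Y'+O(n/\log^3n)=\big(\tfrac12\sigma^2v+o(1)\big)N.\tag{18}$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), (18) implies
$$N^{-1}\log P(Y'>tN)\to-t^2/(2v),\qquad t>0.\tag{19}$$

*The extremes.* Define $E_i$ and $\tau_i$ by
$$E_i=\log\frac{U_{(k+1)}}{U_{(i)}},\qquad\tau_i=-\frac{\theta_2c_i}{\log n}\qquad(i\le k),$$
$$E_i=\log\frac{1-U_{(n-k)}}{1-U_{(i)}},\qquad\tau_i=\frac{\theta_3c_i}{\log n}\qquad(i>n-k).$$
The two groups of $E_i$ are ordered standard exponential samples of size $k$. They are independent of each other and of $U_{(k+1)},\dots,U_{(n-k)}$.

By (2), uniformly in each group, $c_i=-w_2\log(n/\bar\imath)+o(\log n)$ for $i\le k$, and $c_i=w_3\log(n/\bar\imath)+o(\log n)$ for $i>n-k$. Hence
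$$\max_i\tau_i\le\lambda+o(1),\qquad\tau_1\to\theta_2w_2,\qquad\tau_n\to\theta_3w_3,\qquad\max_i|\tau_i|\le C.$$

Put $V=\sum_{\bar\imath\le k}\tau_iE_i$, $R=Y''-V$ and $\Xi=-\log\{U_{(k+1)}(1-U_{(n-k)})\}$. From (3),
$$|R|\le\omega_n\Xi+Ck\log n,\qquad\omega_n=\frac C{\log n}\sum_{\bar\imath\le k}\ell_i=o(k).$$
For fixed $r>0$, the Cauchy–Schwarz inequality and symmetry give
$$Ee^{r\omega_n\Xi}\le E\,U_{(k+1)}^{-2r\omega_n}=\prod_{j=k+1}^n\Big(1-\frac{2r\omega_n}j\Big)^{-1}=e^{o(N)}.$$
Since $r$ is arbitrary,
$$N^{-1}\log P(|R|>\eta N)\to-\infty\qquad\text{for every }\eta>0.\tag{20}$$

*Upper bound.* If $\sigma\ge0$ and $\sigma\lambda<1$, then $Ee^{\sigma V}\le(1-\sigma\lambda-o(1))^{-2k}=e^{o(N)}$. The variables $V$ and $Y'$ are independent. Chernoff's inequality, (18) and (20) give
$$\limsup N^{-1}\log P(Y>yN)\le-\sup_{\sigma\ge0,\ \sigma\lambda<1}\big(\sigma y-\tfrac12\sigma^2v\big).$$
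The supremum is the expression in (8), with $v$ in place of $v_n$.

*Lower bound.* Let $y_1=\min(y,v/\lambda)$, with $v/0=\infty$, and let $y_2=y-y_1$. Then
$$P(Y>yN)\ge P\{Y'>(y_1+2\eta)N\}\,P\{V>(y_2-\eta)N\}-P(|R|>\eta N).$$
If $y_2=0$, the second factor tends to one, since $E|V|=O(k)$.

If $y_2>0$, suppose that $\lambda=\theta_2w_2$; the other case is symmetric. The spacing $E_1-E_2$ is standard exponential. It is independent of $V-\tau_1(E_1-E_2)$, whose absolute mean is $O(k)$. The second factor is therefore at least $\frac12e^{-y_2N/\tau_1}$ for large $n$. In both cases, (19) and (20) give the matching bound as $\eta\downarrow0$. This proves (8).

For the last assertion take $a=G(0,0,1,1)^\top$, so that $\lambda>0$, and choose $y>2\sup_{n\ge n_0}v_n/\lambda$. If (6) held on $|x|\le C_1\rho_n$, then $g_n\le e^{o(N)}\varphi$ there. With (7), this would give
$$P(Y>yN)\le e^{-y^2N/(2v_n)+o(N)}+8e^{-cC_1N}.$$
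For large $C_1$, this contradicts (8). ∎

### Proof of Theorem 3

Let $Z^{(1)},Z^{(2)}$ be the two standardised estimators, and put $V=\Gamma_{n_1}+\Gamma_{n_2}$. There is an orthogonal transformation of $(Z^{(1)},Z^{(2)})$ into $(\xi,\zeta)\in\mathbb R^p\times\mathbb R^p$ such that
$$\xi=V(\theta)^{-1/2}(\hat\theta_1-\hat\theta_2),\qquad\bar\theta-\theta=n^{-1/2}(A_1\xi+A_2\zeta),$$
with bounded matrices $A_1,A_2$. If $n_1=n_2$, we take $\zeta=(Z^{(1)}+Z^{(2)})/\sqrt2$, and then $A_1=0$.

By Lemma 2, the quadratic forms in $nV(\cdot)$ have bounded coefficients. By Lemma 3, $nV(\theta)\ge cI$. Hence
$$W=\xi^\top\Psi(\bar\theta-\theta)\,\xi,\qquad\Psi(t)=V(\theta)^{1/2}V(\theta+t)^{-1}V(\theta)^{1/2},$$
where $\Psi(0)=I$ and $\Psi$ has bounded first and second derivatives on a fixed neighbourhood of zero.

Write $\xi=r\omega$ with $|\omega|=1$. We work on the set where $r\le R$ and $|\zeta|\le R$, with $R=C_1n^{1/(2\nu)}$. Put $d=1+r+|\zeta|$. Let $d_0=d$ if $\nu=3$, and $d_0=1+|\zeta|$ if $\nu=2$. Call a function *odd* if it changes sign under $(\omega,\zeta)\mapsto(-\omega,-\zeta)$.

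By (6), the density of $(\xi,\zeta)$ on this set is
$$\varphi(\xi)\varphi(\zeta)\exp\{\Pi+O(d^4/n)\},$$
where $\Pi$ is an odd polynomial of degree at most three with coefficients $O(n^{-1/2})$. If $n_1=n_2$, then $\Pi$ vanishes at $\zeta=0$. In both cases, therefore, $|\Pi|\le Cd_0d^2/\sqrt n$.

Put $\varrho=\sqrt W$. By Taylor's formula, each of $\varrho/r$ and $\partial\varrho/\partial r$ has the form $1+\mu+O(d_0^2/n)$. Here $\mu$ is odd, is linear in $(r,\zeta)$ with coefficients $O(n^{-1/2})$, and satisfies $|\mu|\le Cd_0/\sqrt n$. We may thus use $\varrho$ as a coordinate in place of $r$, and the new coordinates cover $\{\varrho\le R/2,\ |\zeta|\le R\}$.

Divide the resulting density of $(\varrho,\omega,\zeta)$ by the standard Gaussian density in the same polar coordinates. The ratio is
$$e^{\Pi+O(d^4/n)}\,e^{(\varrho^2-r^2)/2}\,(r/\varrho)^{p-1}\,(\partial\varrho/\partial r)^{-1}.$$
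Replacing $r$ by $\varrho$ in the terms of order $n^{-1/2}$ changes its logarithm by $O(d^4/n)$. The ratio therefore equals $\exp\{\Pi^*+O(d^4/n)\}$, where $\Pi^*$ is odd for fixed $\varrho$ and $|\Pi^*|\le Cd_0d^2/\sqrt n$.

For either value of $\nu$, our choice of $R$ gives $d^4/n\le C$ and $|\Pi^*|\le C(1+|\zeta|)$. Hence the ratio is
$$1+\Pi^*+O\big(d_0^2d^4e^{C|\zeta|}/n\big).$$
Integrate over $\omega$ and $|\zeta|\le R$ against the Gaussian law. The term $\Pi^*$ vanishes, and the error becomes $O\{(1+\varrho^2)^\nu/n\}$. Then integrate over $\sqrt x<\varrho\le R/2$, using
$$E[(1+\chi_p^2)^\nu\mid\chi_p^2>x]\le C(1+x)^\nu.$$

The omitted regions have probability at most $Ce^{-cR^2}$, both under the Gaussian law and, by (7), under the true law. Since $P(\chi^2_p>x)\ge ce^{-x}$ and $x\le n^{1/\nu}$, this is $O(n^{-1})P(\chi_p^2>x)$ once $C_1$ is large enough. ∎

### Proof of Corollary 2

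Let $P_j$ be the $j$th p-value, and let $R_j$ be the number of rejections when $P_j$ is replaced by zero. The procedure rejects hypothesis $j$ and makes $k$ rejections in total exactly when $P_j\le k\alpha/m$ and $R_j=k$. By independence, the false discovery rate has the standard representation
$$\sum_{j\text{ irrelevant}}\ \sum_{k=1}^m\frac1k\,P(P_j\le k\alpha/m)\,P(R_j=k).$$
The critical values involved are at most $C\log(em/\alpha)$. Theorem 3, which also holds for $\{W\ge x\}$ by taking limits, gives
$$P(P_j\le k\alpha/m)=\frac{k\alpha}m\Big\{1+O\Big(\frac{\log^\nu(em/\alpha)}n\Big)\Big\}$$
uniformly in $k$ and in the irrelevant $j$. Substitution completes the proof. ∎
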